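# Efficient Counterfactual Inference for Videos That Never Recur

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent reviewing an episode needs to know what another action would have achieved, given the video it recorded. The existing efficiency theorem for this counterfactual has three requirements: the video has positive probability, the hidden scenes of the training episodes are observed, and two nuisance functions are learned faster than $n^{-1/4}$. We remove all three when videos come from an unknown decoder with Gaussian noise of small known level $\sigma$. For arbitrary decoders we construct asymptotically valid confidence intervals. For smooth decoders we find the efficiency bound with its exact constant, and attain it over a range of noise levels whose upper end is sharp. For $d$-dimensional scenes and an $\alpha$-smooth outcome model, hiding the scenes multiplies the variance by $\log^{d/2}(n\sigma^{2\alpha+d})/\Gamma(1+d/2)$. We also determine the minimax exponent at every polynomial noise level.

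## 1 Introduction

An embodied agent learns from an episode by deciding which of its actions mattered. This decision is confounded by the scene, which affects both the action and the outcome. The agent has no direct access to the scene. It has a video, and it will never record that exact video again.

For example, suppose a robot drops a glass and asks whether a firmer grip would have held it. Its logs contain many firm grips, but none with the same pixels. Moreover, both the choice of grip and the result depend on how wet the glass is, which the camera shows only approximately. The robot must borrow from different videos while adjusting for a variable that none of them reveals.

The paper *Video Causal Understanding with Scene-conditioned Counterfactuals* (VCU) formalizes this question. Its main result, Proposition A.3, states that a one-step estimator is asymptotically linear, normal and efficient. That estimator divides by the probability of the factual event, which includes $V=v$ and is zero for continuous video. It evaluates its models at the true scene of each training episode. It also needs $o_P(n^{-1/4})$ estimates of the outcome model and of a weight containing the video likelihood.

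In this paper, we prove the same three conclusions for the same estimand without these requirements. We use the standard Gaussian form of the variational autoencoder that VCU proposes for representing scenes. The key observation is that the counterfactual is an observable regression plus a posterior covariance. Noise makes the regression almost band-limited, which fixes the efficiency bound. The covariance is a product of two small quantities, so it can be deconvolved at no first-order cost in variance.

We make three contributions:

1. We give valid inference at a probability-zero video, with hidden scenes and an arbitrary unknown decoder (Theorem 5.1).
2. For smooth decoders we derive the exact efficiency bound, attain it, and find the sharp noise threshold for doing so (Theorem 5.2).
3. We determine the minimax exponent at every polynomial noise level (Theorem 5.3).

## 2 Related Works

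**Conditional counterfactuals: retrospective and pointwise targets.** Our estimand and its identification come from VCU. Bodik (2026) studies a related retrospective target under a cross-world correlation. Coston et al. (2020) predict counterfactuals when some confounders are missing at query time. Kennedy et al. (2024) and Hou & Li (2026) obtain minimax rates for pointwise treatment effects. All of these observe the confounders during training. In our problem they are never observed.

**Hidden confounders: measurement error and many proxies.** Battistin & Chesher (2014) approximate the bias caused by small covariate errors. Feng (2026) and Deaner et al. (2026) use many proxies to estimate unit-level means and to conduct inference on average effects. Their noise models are more general than ours, and the latter attain the efficiency bound of the problem with observed confounders. Beyhum et al. (2026) correct average effects in panels to infinite order. Our target conditions on one video, and for this target the observed-confounder variance turns out to be unattainable.

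**Deconvolution: kernels, constants and lower bounds.** Several of our tools are classical. Deconvolved local polynomial moments are due to Delaigle et al. (2009), and small-noise asymptotics appear in Delaigle (2008). Golubev & Levit (1996) obtain exact constants for analytic densities with band-limited kernels. Kim (2014) proves the corresponding logarithmic factor for normal mixtures, and Ignatiadis & Wager (2022) give intervals for posterior means of known functions. Hiding an oscillation under the noise goes back to Carroll & Hall (1988); see Butucea (2007) for quadratic functionals. The product form of projection bias is from Robins et al. (2008) and Newey & Robins (2018). Our problem is a posterior mean of an unknown function, learned in a different population, with a rough scene density on an unknown curved surface. Our lower bound holds at each such density and surface.

## 3 Problem Formulation

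This section defines the target and states the model.

**Problem setup.** We observe $n$ independent episodes $(V,A^i,A^{-i},Y)$ with a common law. They consist of a video $V\in\mathbb R^D$, a target action, co-actions and a binary outcome. The scene $S$ is hidden, and $Y(a)$ is the potential outcome under $A^i=a$. Fix $a'\ne a_0$ and put

$$B=\mathbb I\{A^i=a',A^{-i}=a^{-i}\},\qquad F=\mathbb I\{Y=y_0,A^i=a_0,A^{-i}=a^{-i}\}.$$

We write $\varphi$ for the standard normal density in the dimension of its argument.

**Event-level objective.** For a given video $v$, the target is

$$\psi=\mathbb E[Y(a')\mid F=1,V=v],\tag{1}$$

in the version that is continuous in $v$.

**Assumptions.** The dimensions, the exponents $\alpha,\beta>0$ and the constants $L,L_j,M$ below are fixed, with $L$ large enough in terms of $D,\alpha,\beta$. The law, the video $v$ and the noise level may vary with $n$.

**Assumption 3.1** (Causal structure). *As in VCU, consistency and positivity hold. Given $(S,A^{-i})$, the potential outcomes are jointly independent of $A^i$, and $Y(a')$ is independent of $Y(a_0)$.*

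**Assumption 3.2** (Gaussian decoder). *$V=X+\sigma Z$, where $X=G(S)$ for an unknown measurable $G$. The level $\sigma\in(0,1]$ is known, and $Z\sim\mathcal N(0,I_D)$ is independent of the scene, actions and potential outcomes.*

**Assumption 3.3** (Smooth nuisances). *We have*
$$\mathbb E[Y\mid B=1,S]=\mu(X),\qquad \mathbb E[F\mid S]=r(X)\,\mathbb E[B\mid S].$$
*The Hölder norms $\|\mu\|_{C^\alpha(\mathbb R^D)}$ and $\|r\|_{C^\beta(\mathbb R^D)}$ are at most $L$, and $\mu,\,1-\mu,\,r\ge 1/L$.*

Each theorem uses one of the next two conditions.

**Assumption 3.4** (Typical video). *$\mathbb E[B(1+|X-v|/\sigma)^{-D-1}]\le M\,\mathbb E[B\varphi((X-v)/\sigma)]$.*

**Assumption 3.5** (Regular scenes). *For a known $1\le d\le D$, there are unknown orthonormal coordinates $\mathbb R^d\times\mathbb R^{D-d}$ centered at $v$ and an unknown $H:\mathbb R^d\to\mathbb R^{D-d}$ with*
$$|H(0)|\le L\sigma,\qquad \nabla H(0)=0,\qquad |\nabla^jH|\le L_j\quad(j\ge1).$$
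*Within distance $1/L$ of $v$, the measure $P(X\in\cdot\,,B=1)$ is carried by the graph of $H$ and has surface density in $[1/L,L]$.*

Assumption 3.4 does not restrict the decoder. A video drawn from the factual population violates it with probability at most $C_DL^2/M$ (Proposition A.1). Assumption 3.5 says that $v$ is within noise distance of a smooth surface of clean renderings. The density on that surface need not be continuous. We write $\mathcal P_n$ for the laws satisfying Assumptions 3.1–3.3 and 3.5.

## 4 Methodology

Section 4.1 builds the estimator. Section 4.2 specifies its coordinates and tuning.

### 4.1 Estimating the Counterfactual without Scenes

The target is identified as

$$\psi=\frac{\mathbb E[B\,r(X)\mu(X)\,\varphi((X-v)/\sigma)]}{\mathbb E[B\,r(X)\,\varphi((X-v)/\sigma)]}.\tag{2}$$

Replacing $X$ by an encoding of $V$ blurs the outcome model twice. To see this, take $d=D$, let $r$ and the scene density be locally constant, and measure distances from $v$ in units of $\sigma$. The likelihood-weighted mean outcome then estimates $(\varphi*\varphi*\mu)(0)$, whereas the target is $(\varphi*\mu)(0)$. The gap can be of order $\sigma^\alpha$, which is polynomially larger than the efficient standard error below.

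We instead rewrite (2) as

$$\psi=\mathbb E[Y\mid B=1,V=v]+\frac{\operatorname{Cov}(\mu(X),r(X)\mid B=1,V=v)}{\mathbb E[r(X)\mid B=1,V=v]}.\tag{3}$$

We estimate the first term with a band-limited kernel and the second by polynomial projection. On a surface, we apply this split in the tangent coordinates and absorb the rest of the likelihood into $r$.

Fix a smooth nonincreasing $w$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $K_\omega$ have Fourier transform $w_\omega(t)=w(|t|-\omega)$. Set $\varphi_\omega=K_\omega*\varphi$ and $\Omega=4\sqrt{\log n}$. Let $\mathcal T$ multiply Fourier transforms by $e^{|t|^2/2}w_\Omega(t)$, so that
$$\varphi*\mathcal Tf=K_\Omega*f.$$

Write $(V_j-v)/\sigma=(\xi_j,\zeta_j)\in\mathbb R^d\times\mathbb R^{D-d}$. Factors in dimension zero equal one. Let $\mathbf h$ list the orthonormal Hermite polynomials on $\mathbb R^d$ of degree at most $k$, starting with $h_0=1$. Define

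$$\hat\Sigma=\sum_jB_j\,\mathcal T[\varphi\mathbf h\mathbf h^\top](\xi_j),\quad
\hat{\mathbf a}=\sum_jB_jY_j\,\mathcal T[\varphi\mathbf h](\xi_j),\quad
\hat{\mathbf c}=\sum_jF_jK_\Omega(\zeta_j)\,\mathcal T[\varphi\mathbf h](\xi_j).$$

Center a vector $z$ by $z^\circ=z-(z_0/\hat\Sigma_{00})\hat\Sigma e_0$, where $e_0$ is the coordinate vector of $h_0$. Given a pilot polynomial $\hat q$ and a ridge parameter $\lambda$, our estimator is

$$\hat\psi=\underbrace{\frac{\sum_jB_j\{Y_jK_\omega(\xi_j)-\mathcal T[(\varphi_\omega-\varphi)\hat q](\xi_j)\}}{\sum_jB_jK_\omega(\xi_j)}}_{\text{Regression term }\hat m}
+\underbrace{\frac{\hat{\mathbf a}^{\circ\top}(\hat\Sigma+\lambda I)^{-1}\hat{\mathbf c}^\circ}{\hat c_0}}_{\text{Confounding correction }\hat{\mathcal C}}.\tag{4}$$

We clip it to $[0,1]$ and set it to $1/2$ when it is undefined. Its squared standard error is

$$\widehat{\mathrm{se}}^2=\hat\psi(1-\hat\psi)\sum_jB_jK_\omega(\xi_j)^2\Big/\Big(\sum_jB_jK_\omega(\xi_j)\Big)^2.$$

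### 4.2 Learning Local Coordinates from Video

Put $s=\min(\alpha,\beta)$, $\tau=\min(s,1/3)$ and $\Lambda=\log(n\sigma^{2\alpha+d})$. Neither version below fits the decoder.

**General version.** Use all episodes, with $d=D$, $k=\lceil s\rceil$, $\omega=\Omega$, $\hat q=0$ and $\lambda=\sigma^{-\tau}\hat\Sigma_{00}^{1/2}$.

**Regular version.** Set aside $\lfloor n/\log n\rfloor$ episodes. On them, compute the top $d$ eigenvectors of
$$\sum_jB_j(V_j-v)(V_j-v)^\top\,\mathbb I\{|V_j-v|\le\sigma^{1/2}\}.$$
Their span is the $\xi$-plane. The sums in Section 4.1 run over the other episodes with $|V_j-v|\le\sigma^{1/4}$. Take $\omega=\sqrt\Lambda+1$, $\lambda=0$ and $k=\lfloor c_*\log n\rfloor$, where $c_*>0$ is a small constant chosen in Appendix A.2. The pilot is $\hat q=\mathbf h^\top\hat\Sigma^{-1}\hat{\mathbf a}^\circ$, computed after restricting all three arrays to degrees below $\alpha$.

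## 5 Guarantees

We first establish validity, then efficiency, and finally the dependence on the noise level. The proofs are in Appendix A.

### 5.1 Validity for Arbitrary Decoders

Let $N_v=n\,\mathbb E[B\varphi((X-v)/\sigma)]$. It measures how many comparison episodes have scenes compatible with $v$.

**Theorem 5.1.** *Suppose Assumptions 3.1–3.4 hold and $n^{1/L}\le N_v\le L\sigma^{-4s}$. The general version satisfies $(\hat\psi-\psi)/\widehat{\mathrm{se}}\rightsquigarrow\mathcal N(0,1)$. With probability tending to one, $\widehat{\mathrm{se}}^2\asymp(\log n)^{D/2}/N_v$.*

### 5.2 The Efficiency Bound

Under Assumption 3.5, let $x_0=(0,H(0))$ and define the local density
$$\bar p=(2\pi\sigma^2)^{-d/2}\,\mathbb E\big[Be^{-|X-x_0|^2/2\sigma^2}\big].$$
Put $\kappa_0=1/(2\alpha+2\beta+d)$, $\kappa_1=1/(2\alpha+d)$ and

$$\mathcal V_n=\frac{\psi(1-\psi)}{n\,\bar p\;\Gamma(1+d/2)}\left(\frac{\Lambda}{4\pi\sigma^2}\right)^{d/2},\qquad b_n=\left(\frac{\sigma^2}{\log n}\right)^{(\alpha+\beta)/2}.$$

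**Theorem 5.2** (Main theorem). *Let $\sigma=n^{-\kappa+o(1)}$ with $0<\kappa<\kappa_1$, and use the regular version. Consider the condition*

$$n\sigma^{2\alpha+2\beta+d}=o\big((\log n)^{\alpha+\beta+d/2}\big),\tag{5}$$

*which is equivalent to $b_n^2=o(\mathcal V_n)$ and holds whenever $\kappa>\kappa_0$.*

*(a) Under (5), $\hat\psi$ is asymptotically linear. Uniformly over $\mathcal P_n$,*
$$\frac{\hat\psi-\psi}{\sqrt{\mathcal V_n}}\rightsquigarrow\mathcal N(0,1),\qquad \frac{\mathbb E(\hat\psi-\psi)^2}{\mathcal V_n}\to1,\qquad\frac{\widehat{\mathrm{se}}^2}{\mathcal V_n}\xrightarrow{P}1.$$

*(b) Under (5), this variance is optimal at every law. Take any $P_n\in\mathcal P_n$ and $\delta>0$. Let $\mathcal U_n$ contain the laws obtained from $P_n$ by changing only $\mu$, by at most $\delta$ in $C^\alpha$. Then*
$$\liminf_n\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal U_n}\frac{\mathbb E_P(\tilde\psi-\psi(P))^2}{\mathcal V_n(P_n)}\ge1.$$

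*(c) If (5) fails, no estimator has the uniform normal limit in (a).*

*(d) In either case, the minimax root mean squared error over $\mathcal P_n$ is of order $(\log n)^{d/4}(n\sigma^d)^{-1/2}+b_n$, and $\hat\psi$ attains it.*

**Analysis of Results.** Suppose the scenes were visible and their density locally constant. The likelihood-weighted mean outcome would then have asymptotic variance $\psi(1-\psi)/\{n\bar p(4\pi\sigma^2)^{d/2}\}$. The bound $\mathcal V_n$ is larger by the diverging factor $\Lambda^{d/2}/\Gamma(1+d/2)$. Part (b) varies only $\mu$, so knowing the decoder, the scene law and $r$ would not reduce this cost. The theorem allows all $\alpha,\beta>0$ in every dimension. When $\alpha\le d/2$, the nuisance rate required by VCU is unattainable over this class even with observed scenes (Stone, 1982).

### 5.3 Sensitivity to the Noise Level

**Theorem 5.3.** *If $\sigma=n^{-\kappa+o(1)}$ with $\kappa>0$, the minimax root mean squared error over $\mathcal P_n$ is $n^{-\mathsf e(\kappa)+o(1)}$, with $\mathsf e$ given in Table 1.*

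Table 1: The minimax exponent.

| Range | $\mathsf e(\kappa)$ | Limiting factor |
|---|---|---|
| $0<\kappa\le\kappa_0$ | $\kappa(\alpha+\beta)$ | Confounding hidden by noise |
| $\kappa_0\le\kappa\le\kappa_1$ | $(1-\kappa d)/2$ | Outcome noise |
| $\kappa\ge\kappa_1$ | $\min\{\frac{\alpha}{2\alpha+d},\ \kappa+\frac{(1-\kappa d)_+}{2}\}$ | Learning $\mu$, or the scene density |

**Analysis of Results.** The exponent is not monotone, because a sharper video also poses a more specific question. It peaks at $(\alpha+\beta)/(2\alpha+2\beta+d)$. This exceeds the exponent $\alpha/(2\alpha+d)$ for estimating $\mu$ at one observed scene.

## 6 Conclusion

Efficient inference on a video-conditioned counterfactual is possible when the video never recurs and no scene is observed. The efficiency bound has an explicit constant, and it is attained without fitting the decoder. Condition (5) marks where confounding hidden by the noise becomes as large as the sampling error.

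## 7 Discussion

Our results assume Gaussian noise of known level, so they do not cover discrete videos with observed scenes, which is the setting of VCU's proposition. Small noise is necessary for polynomial rates: at fixed $\sigma$, Proposition A.9 gives a logarithmic lower bound. For $\kappa\ge\kappa_1$ we find only the exponent.

The guarantees are asymptotic with $D$ fixed, and the remainder terms grow quickly with $D$. The efficient tuning uses $\alpha$, and we have not evaluated it numerically. As in VCU, the causal interpretation rests on independence of the two potential outcomes given the scene and co-actions.

# A Technical Appendix

We establish identification, then the expansion of the estimator, and then the lower bounds. We argue along an arbitrary sequence of admissible laws, which gives uniformity, and take $n$ large.

*Negligible* means $O(n^{-J})$ for every $J$. *With high probability* means with probability $1-O(n^{-2})$. For functions, $\|\cdot\|$ is the $L^2(\varphi)$ norm. We write $T\prec t_n$ if $|T(x)|\le C_Jt_n(1+|x|)^{-J}$ for every $J$. By Fourier inversion, this holds if every derivative of the Fourier transform of $T$ has $L^1$ norm $O(t_n)$.

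## A.1 Identification

**Proposition A.1.** *Under Assumptions 3.1–3.3, equation (2) holds. A video drawn given $F=1$ violates Assumption 3.4 with probability at most $C_DL^2/M$.*

*Proof.* The first claim follows VCU. Independence of $Z$ removes $V$ from $\mathbb E[Y(a')\mid F=1,S,V]$. Ignorability removes the condition $A^i=a_0$, and independence of the potential outcomes removes $Y(a_0)=y_0$. By ignorability and consistency, what remains is $\mu(X)$. Bayes' rule and the definition of $r$ give (2).

Given $B=1$, the density of $V$ at $v$ is $\sigma^{-D}\mathbb E[B\varphi((X-v)/\sigma)]/\mathbb EB$. Under this density, the ratio of the two expectations in Assumption 3.4 has mean $C_D=\int(1+|u|)^{-D-1}du$. The density given $F=1$ is at most $L^2$ times as large. Apply Markov's inequality. □

We next rescale around $v$. In the general version let $N=N_v$. In the regular version let $N=(n-\lfloor n/\log n\rfloor)\sigma^d$. Under the hypotheses of Theorems 5.1 and 5.2, both $N$ and $1/\sigma$ are at least a positive power of $n$.

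**Lemma A.2** (Local model). *There are a measure $\nu$ on $\mathbb R^d$ and a map $\gamma:\mathbb R^d\to\mathbb R^{D-d}$ with the properties below. In the regular version they hold conditionally on the estimated plane, with high probability. Write $\mu(u),r(u)$ for the values at $v+\sigma(u,\gamma(u))$, and set*
$$\tilde r=r\,\varphi(\gamma),\qquad dQ=\varphi\,d\nu,\qquad\bar\nu=Q(\mathbb R^d).$$

1. *$\bar\nu\ge c$ and $\int(1+|u|)^{-d-1}d\nu\le C$.*
2. *If $\sup_y|T(\cdot,y)|\prec n$, then $N^{-1}\mathbb E\sum_jB_jT(\xi_j,\zeta_j)=\int\mathbb E\,T((u,\gamma(u))+Z)\,d\nu$ up to a negligible term. Replacing $B_j$ by $B_jY_j$ or $F_j$ replaces $d\nu$ by $\mu\,d\nu$ or $r\,d\nu$.*
3. *$\int\tilde r\,dQ\ge c$, and $\psi=\int\mu\tilde r\,dQ/\int\tilde r\,dQ$ up to a negligible term.*
4. *In the regular version, $\nu$ has a density $p\in[c,C]$ and $\bar\nu\sim\bar p$. Also $|\gamma(0)|\le C$, $|\nabla\gamma|\le C\min\{1,\sigma^{1/3}(1+|u|)\}$, and $|\nabla^j\gamma|\le C_j\sigma^{j-1}$ for $j\ge2$.*

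*Proof.* In the general version, take $\nu=(n/N)P((X-v)/\sigma\in\cdot\,,B=1)$. Then $\bar\nu=1$, item 1 is Assumption 3.4, and items 2 and 3 hold exactly.

In the regular version, put $n_0=\lfloor n/\log n\rfloor$ and $\delta=\sigma^{1/2}$. Divide the matrix of Section 4.2 by $n_0\delta^{d+2}$. With high probability every $|Z_j|\le\log n$. Each contributing episode then has $|X_j-v|\le2\delta$, and the normal component of $V_j-v$ is $O(\sigma\log n)$. Every episode set aside with $B_j=1$ and $|X_j-v|\le\delta/2$ contributes.

Since $n_0\delta^d$ grows polynomially, Bernstein's inequality shows that, with high probability, $O(n_0\delta^d)$ episodes contribute and the tangential block is at least $cI$. The other blocks are $O(\sigma^{1/2}\log n)$. By the Davis–Kahan theorem, the estimated plane is within angle $\sigma^{1/3}$ of the true one.

By the inverse function theorem, on a ball of fixed radius the surface is a graph over the estimated plane. Call the new map $H$ again, and extend it to $\mathbb R^d$ with a smooth cutoff. Its derivatives of each order are bounded, $|H(0)|\le C\sigma$, and $|\nabla H(0)|\le C\sigma^{1/3}$. Set $\gamma(u)=H(\sigma u)/\sigma$. Let $\sigma^dp(u)$ be the density of the rescaled tangent coordinate of $X$ on $\{B=1\}$ in this chart, and put $p=1$ outside it. This gives item 1 and the bounds in item 4. For bounded $u$ we have $|X-x_0|^2/\sigma^2=|u|^2+o(1)$, so dominated convergence gives $\bar\nu\sim\bar p$.

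On $\{|\xi|\le\sigma^{-1/2},|Z|\le\sigma^{-1/2}\}$, an episode with $B=1$ or $F=1$ is retained exactly when its scene lies in the chart. Off this set, both sides of item 2 receive negligible contributions. Finally, scenes outside the chart have likelihood $O(e^{-c/\sigma^2})$ in (2), and $\tilde r\ge c$ for $|u|\le1$. This proves item 3. Items 1–3 did not use the smallness of $\nabla H(0)$. □

Define $\bar m=\int\mu\,dQ/\bar\nu$ and $\bar r=\int\tilde r\,dQ/\bar\nu$. The smoothness of $\mu$ gives
$$|\mu(u)-\bar m|+|\mu(u)-\psi|\le C\sigma^\tau(1+|u|).\tag{6}$$

## A.2 Estimator Efficiency

**Lemma A.3** (Kernels). *As $\omega\to\infty$,*
$$K_\omega(0)\sim\int K_\omega^2\sim\frac{(\omega^2/4\pi)^{d/2}}{\Gamma(1+d/2)},\qquad K_\omega\prec\omega^d,\qquad\varphi_\omega-\varphi\prec e^{-(\omega-1/2)^2/2}.$$
*For each integer $j\ge1$, $\int|x|^{2j}K_\omega^2=O(\omega^{d-1})$. Consequently $\int K_\omega^2f=(f(0)+o(1))\int K_\omega^2$, uniformly over functions $f$ with bounded Lipschitz constant.*

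*Proof.* The function $w_\omega$ equals one on the ball of radius $\omega$. Its derivatives of positive order are bounded and supported on a shell of volume $O(\omega^{d-1})$. Fourier inversion and Plancherel's identity give the statements about $K_\omega$, and Cauchy–Schwarz gives the last claim. A derivative of order $j$ of $(1-w_\omega)e^{-|t|^2/2}$ has $L^1$ norm $O(\omega^{j+d}e^{-\omega^2/2})$, which gives the bound on $\varphi_\omega-\varphi$. □

Fix $\varepsilon\in(0,1)$ so small that $n^{2\varepsilon}(\sigma^\tau+N^{-1/2})\to0$, and put $\eta=n^\varepsilon N^{-1/2}$. In the regular version also require $\eta\le\sigma^\alpha$, which is possible because $\kappa<\kappa_1$.

**Lemma A.4** (Deconvolved moments). *Let $c_*$ be small enough in terms of $\varepsilon$. With high probability, $\hat\Sigma/N$, $\hat{\mathbf a}/N$ and $\hat{\mathbf c}/N$ are within Euclidean distance $\eta$ of*
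$$\Sigma=\int\mathbf h\mathbf h^\top dQ,\qquad\mathbf a=\int\mu\mathbf h\,dQ,\qquad\mathbf c=\int\tilde r\mathbf h\,dQ.$$
*On the same event, $N^{-1}\sum_jB_jK_\omega(\xi_j)^l$ is within $\eta$ of its mean for $l=1,2$. In the regular version, every polynomial $q$ of degree below $\alpha$ also satisfies*
$$\Big|N^{-1}\sum_jB_j\mathcal T[(\varphi_\omega-\varphi)q](\xi_j)-\int(\varphi_\omega-\varphi)q\,d\nu\Big|\le\eta\|q\|.$$

*Proof.* Gaussian hypercontractivity states that $\|q\|_{L^4(\varphi)}\le3^{k/2}\|q\|$ for polynomials of degree at most $k$ (Janson, 1997, Chapter 5). Hence each entry $q$ of $\mathbf h\mathbf h^\top$ has degree at most $2k$ and $\|q\|\le3^k$.

Write $q=\sum_jq_jh_j$ over multi-indices. The Fourier transform of $\varphi q$ is $e^{-|t|^2/2}P(t)$, where $P(t)=\sum_jq_j(-it)^j/\sqrt{j!}$. Put $\varepsilon'=\varepsilon/100$. For complex $t$, Cauchy–Schwarz gives
$$|P(t)|^2\le9^k\sum_{l\le2k}\frac{|t|^{2l}}{l!}\le(3/\varepsilon')^{2k}e^{\varepsilon'|t|^2}.$$
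Choose $c_*$ so that $(3/\varepsilon')^k\le n^{\varepsilon/4}$. Cauchy's estimate then gives $|\nabla^jP(t)|\le C_jn^{\varepsilon/4}e^{\varepsilon'|t|^2}$ for real $t$. Applying this to $Pw_\Omega$ and to $Pe^{-|t|^2/2}(1-w_\Omega)$ yields
$$\mathcal T[\varphi q]\prec n^{\varepsilon/2},\qquad\varphi*\mathcal T[\varphi q]-\varphi q\prec n^{-2}.$$

The factor $K_\Omega(\zeta)$ is bounded by a power of $\log n$. Given the scene, it is independent of $\xi$ and has mean $\varphi(\gamma(u))+O(n^{-2})$.

In the regular version, let $q$ be a fixed polynomial. The transform of $\mathcal T[\varphi_\omega q]$ is $e^{|t|^2/2}q(i\nabla)(w_\omega e^{-|t|^2/2})$, because $\omega+1\le\Omega$. Thus $\mathcal T[\varphi_\omega q]\prec(\log n)^C$, and its convolution with $\varphi$ is exactly $\varphi_\omega q$.

By Lemma A.2, each normalized sum therefore has the stated mean up to $O(n^{-1})$. Its terms are at most $n^{\varepsilon/2}(\log n)^C/N$, and its variance is at most $n^\varepsilon(\log n)^C/N$. Apply Bernstein's inequality and a union bound over the $(\log n)^C$ entries. For the last claim, apply it to a basis of polynomials and use linearity. □

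Let $E_k(f)$ be the $L^2(\varphi)$ distance from $f$ to the polynomials of degree at most $k$.

**Lemma A.5** (Approximation). *In the regular version, $E_k(\mu)\le C(\sigma^2/k)^{\alpha/2}$ and $E_k(\tilde r)\le C(\sigma^2/k)^{\beta/2}$. Moreover, $|\tilde r-P_r|\le C\sigma^\beta(1+|u|)^C$ for a polynomial $P_r$ of fixed degree. Its constant term is $\tilde r(0)\asymp1$, and its other coefficients are $O(\sigma^{1/3})$.*

*Proof.* Let $a>0$ and $l=\lceil a\rceil-1$. Suppose that
$$|\nabla^lf(u+z)-\nabla^lf(u)|\le\delta|z|^{a-l}(1+|u|)^C\qquad(|z|\le1).\tag{7}$$
Hermite expansion gives $E_k(f)^2\le(k+1)^{-1}\sum_iE_{k-1}(\partial_if)^2$. Apply this $l$ times, and then mollify $\nabla^lf$ at scale $k^{-1/2}$. The mollification error has norm $O(\delta k^{-(a-l)/2})$, and the mollified function has gradient of norm $O(\delta k^{(1-a+l)/2})$. One more application gives $E_k(f)\le C\delta k^{-a/2}$. The function $\mu$ satisfies (7) with $a=\alpha$ and $\delta=C\sigma^\alpha$.

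Put $\vartheta=\varphi(\gamma)$. By Lemma A.2, each derivative of $\vartheta$ is bounded, and $|\nabla^j\vartheta|\le C_j\sigma^{j/3}(1+|u|)^j$. A Taylor polynomial $\vartheta_0$ at zero of large fixed degree thus satisfies $|\vartheta-\vartheta_0|\le C\sigma^{\beta+1}(1+|u|)^C$. Let $r_0$ be the Taylor polynomial of $r$ of degree $\lceil\beta\rceil-1$, and set $P_r=r_0\vartheta_0$. Then
$$\tilde r-P_r=(r-r_0)\vartheta+r_0(\vartheta-\vartheta_0).$$
This gives the pointwise bound. By Leibniz's rule, the first term satisfies (7) with $a=\beta$ and $\delta=C\sigma^\beta$. The second has norm $O(\sigma^{\beta+1})=o((\sigma^2/k)^{\beta/2})$. □

Let $b=b_n$ in the regular version and $b=\sigma^{2s}$ in the general version.

**Proposition A.6** (Confounding correction). *With high probability, $|\hat{\mathcal C}-(\psi-\bar m)|\le Cb+o(N^{-1/2})$.*

*Proof.* Work on the event of Lemma A.4. Divide $\hat\Sigma,\hat{\mathbf a},\hat{\mathbf c}$ and $\lambda$ by $N$, which leaves $\hat{\mathcal C}$ unchanged. Put $f_1=\mu-\bar m$ and $f_2=\tilde r-\bar r$. Both have $L^2(Q)$ norm $O(\sigma^\tau)$, and
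$$\psi-\bar m=\frac1{c_0}\int f_1f_2\,dQ$$
up to a negligible term. The operator norm of $\Sigma$ is bounded. Hence $\hat z_1=\hat{\mathbf a}^\circ$ and $\hat z_2=\hat{\mathbf c}^\circ$ are within $C\eta$ of $z_i=\int f_i\mathbf h\,dQ$.

Choose vectors $x_i$ with $|x_i|\le C\sigma^\tau$ as follows, and put $\epsilon_i=\|f_i-x_i^\top\mathbf h\|_{L^2(Q)}$.

- In the regular version, take the Hermite coefficients of $f_i$. Lemma A.5 gives $\epsilon_1\epsilon_2\le Cb_n$ and $\epsilon_i\le C\sigma^\tau$. Here $\Sigma\succeq cI$, and we set $\lambda_0=1$.
- In the general version, let $x_i^\top\mathbf h$ be the Taylor polynomial of $f_i$ of degree $\lceil s\rceil-1$. Then $\epsilon_i\le C\sigma^s$. Here $\lambda\asymp\sigma^{-\tau}N^{-1/2}\gg\eta$, and we set $\lambda_0=\lambda$.

In both cases $\Sigma_\lambda:=\hat\Sigma+\lambda I\succeq c(\Sigma+\lambda_0I)$. Expanding the last product verifies the identity
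$$\hat z_1^\top\Sigma_\lambda^{-1}\hat z_2=\hat z_1^\top x_2+x_1^\top\hat z_2-x_1^\top\Sigma_\lambda x_2+(\hat z_1-\Sigma_\lambda x_1)^\top\Sigma_\lambda^{-1}(\hat z_2-\Sigma_\lambda x_2).$$
The first three terms sum to
$$\int f_1f_2\,dQ-\int(f_1-x_1^\top\mathbf h)(f_2-x_2^\top\mathbf h)\,dQ+O(\eta\sigma^\tau+\lambda\sigma^{2\tau}).$$

For any vector $y$, Cauchy–Schwarz gives $|y^\top(z_i-\Sigma x_i)|\le\epsilon_i(y^\top\Sigma y)^{1/2}$. Therefore $|\Sigma_\lambda^{-1/2}(\hat z_i-\Sigma_\lambda x_i)|\le C(\epsilon_i+\delta)$, where $\delta=(\eta+\lambda\sigma^\tau)/\sqrt{\lambda_0}$. Since $\hat c_0=c_0+O(\eta)$ and $c_0\ge c$, the total error is at most
$$C\{\eta\sigma^\tau+\lambda\sigma^{2\tau}+(\epsilon_1+\delta)(\epsilon_2+\delta)\}.$$
In the regular version $\delta=\eta$. In the general version $\delta^2\le Cn^{2\varepsilon}\sigma^\tau N^{-1/2}$, and the product is at most $C(\sigma^{2s}+\delta^2)$. The choice of $\varepsilon$ finishes both cases. □

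**Proposition A.7** (Asymptotic linearity). *Let $W$ be $(N\bar\nu)^{-1}\sum_jB_jK_\omega(\xi_j)(Y_j-\bar m)$ minus its mean. With high probability,*
$$|\hat m+\hat{\mathcal C}-\psi-W|\le o(1)|W|+Cb+o(N^{-1/2}),$$
*where the $o(\cdot)$ terms are deterministic. Moreover, $W/\sqrt{\operatorname{Var}W}\rightsquigarrow\mathcal N(0,1)$, $\operatorname{Var}W\asymp\omega^d/N$ and $\widehat{\mathrm{se}}^2/\operatorname{Var}W\xrightarrow{P}1$. In the regular version, moments are conditional on the plane, and $\operatorname{Var}W\sim\mathcal V_n$.*

*Proof.* The denominator of $\hat m$ is $N\bar\nu(1+o(1))$. Since $\int\varphi(\mu-\bar m)\,d\nu=0$, Lemmas A.2 and A.4 give, up to a negligible term,
$$(1+o(1))(\hat m-\bar m)=W+\frac1{\bar\nu}\int(\varphi_\omega-\varphi)(\mu-\bar m-\hat q)\,d\nu+O(\eta\|\hat q\|).$$
In the general version $\hat q=0$, and the integral is $O(n^{-2})$ by Lemma A.3.

In the regular version, restrict the arrays to degrees below $\alpha$. Let $x^\top\mathbf h$ be the Taylor polynomial of $\mu-\bar m$, whose error is at most $C\sigma^\alpha|u|^\alpha$. Then $|\hat{\mathbf a}^\circ-\hat\Sigma x|\le CN(\sigma^\alpha+\eta)$ and $\hat\Sigma\succeq cNI$. Hence
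$$|\mu-\bar m-\hat q|\le C(\sigma^\alpha+\eta)(1+|u|)^\alpha.\tag{8}$$
Because $\eta\le\sigma^\alpha$, we get $\|\hat q\|\le C\sigma^\tau$. By Lemma A.3 the integral is $o(\sigma^\alpha e^{-\Lambda/2})=o(N^{-1/2})$. Adding Proposition A.6 proves the expansion.

By (6), the conditional mean of $(Y-\bar m)^2$ at $u$ is $\psi(1-\psi)+O(\sigma^\tau(1+|u|))$. Centering changes the variance by $o(1/n)$. Thus
$$\operatorname{Var}W=\frac{\psi(1-\psi)}{N\bar\nu^2}\left\{\int K_\omega^2\,(\varphi*\nu)+o(1)\right\}.$$
Lemma A.2 gives $(\varphi*\nu)(x)\le C(1+|x|)^{d+1}$. Also,
$$(\varphi*\nu)(x)+(\varphi*\nu)(-x)=2e^{-|x|^2/2}\int\cosh(x\cdot u)\,dQ\ge2\bar\nu e^{-|x|^2/2}.$$
Since $K_\omega$ is even, Lemma A.3 shows that $\int K_\omega^2(\varphi*\nu)\asymp\omega^d$. In the regular version $\varphi*\nu$ has a bounded Lipschitz constant. The integral is then asymptotic to $\bar\nu\int K_\omega^2$, which gives $\operatorname{Var}W\sim\mathcal V_n$.

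The terms of $W$ are $O(\omega^d/N)=o(\sqrt{\operatorname{Var}W})$, so Lindeberg's theorem applies. Consistency of $\widehat{\mathrm{se}}^2$ follows from Lemma A.4 and $\hat\psi-\psi\xrightarrow{P}0$. □

Clipping cannot increase the error, and it is inactive with probability tending to one. The exceptional events add $O(n^{-2})$ to the mean squared error. Proposition A.7 therefore proves Theorem 5.1, Theorem 5.2(a) and the upper bound in Theorem 5.2(d).

## A.3 Derivation of the Efficiency Bound

**Proposition A.8.** *If $\kappa_0\le\kappa<\kappa_1$, the inequality in Theorem 5.2(b) holds. The perturbations of $\mu$ that prove it tend to zero in $C^\alpha$.*

*Proof.* Use the true coordinates of Assumption 3.5, in which Lemmas A.2 and A.5 also hold. Put $N=n\sigma^d$. Fix $\epsilon\in(0,1)$, and in this proof take $\omega^2=(1-\epsilon)\Lambda$.

*The perturbation.* Let $g_0$ have Fourier transform $e^{|t|^2/2}w_\omega$. Then $\varphi*g_0=K_\omega$, and
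$$g_0\prec\Theta:=e^{(\omega+2)^2/2}=n^{o(1)}e^{(1-\epsilon)\Lambda/2}\le n.$$
The natural perturbation of $\mu$ is $g_0/p$, but it need not be smooth. We replace it by a smooth function with the same local moments.

Put $R=\sigma^{-1/4}$, and tile $[-R,R]^d$ by cubes of side $\ell\asymp e^{-\epsilon\Lambda/(4\alpha)}$. On each cube, let $g$ be a rescaled fixed nonnegative smooth bump, supported in the interior, times a polynomial of degree at most $J$. Choose the polynomial so that $pg-g_0$ is orthogonal on that cube to all polynomials of degree at most $J$. Put $g=0$ outside the tiling.

Since $p\in[c,C]$, the rescaled Gram matrices of these linear systems are uniformly invertible. Hence $|\nabla^jg|\le C_j\Theta\ell^{-j}$. Taylor expansion on each cube, together with the decay of $g_0$, gives
$$\Big|\int f\,(pg-g_0)\Big|\le C\Theta(R^d\ell^{J+1}+R^{-J})\|f\|_{C^{J+1}}\le Cn^{-2}\|f\|_{C^{J+1}}\tag{9}$$
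for a large fixed $J$.

For $|\theta|\le N^{-1/2}$, let $\mu_\theta=\mu+\theta g$. Here $g$ is extended to $\mathbb R^D$ as a function of the tangent coordinate, times a fixed smooth cutoff equal to one near $v$ and zero beyond distance $1/L$. In the original units, the perturbation has $C^\alpha$ norm at most
$$CN^{-1/2}\Theta(\sigma\ell)^{-\alpha}=n^{o(1)}e^{-\epsilon\Lambda/4}\to0.$$
Only outcomes with $B=1$ are affected, so $r$ is unchanged.

*The target.* We have $\psi_\theta=\psi+\theta\dot\psi$, where $\dot\psi=(1+o(1))\int\varphi\tilde rpg/\int\varphi\tilde rp$. Replace $\tilde r$ by $P_r$ in the numerator. The error is
$$O(\Theta\sigma^\beta)=n^{o(1)}e^{-\epsilon\Lambda/2}(n\sigma^{2\alpha+2\beta+d})^{1/2}=o(1),$$
because $\kappa\ge\kappa_0$. Next replace $pg$ by $g_0$, using (9).

Each $u^j\varphi(u)$ is a linear combination of derivatives of $\varphi$. Its convolution with $g_0$ is the same combination of derivatives of $K_\omega$. These are at most $(\log n)^C$ in both supremum and $L^2(dx)$ norm. The numerator is therefore $\tilde r(0)K_\omega(0)+o(1)$. The denominator is $\tilde r(0)\bar\nu+o(1)$, so
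$$\dot\psi\sim K_\omega(0)/\bar\nu.\tag{10}$$

*The information.* For $l=0,1$, let $\sigma^d\rho_l(x,y)$ be the density of $(\xi,\zeta)$ on $\{B=1,Y=l\}$ under $\mu_\theta$. The Fisher information of one episode is
$$I_\theta=\sigma^d\iint\Delta^2\Big(\frac1{\rho_1}+\frac1{\rho_0}\Big),\qquad\Delta(x,y)=\int\varphi(x-u)\varphi(y-\gamma(u))\,p(u)g(u)\,du.$$

On $|u|_\infty\le3R$, the condition $\nabla H(0)=0$ gives $|\gamma(u)-\gamma(0)|\le C\sigma^{1/2}$ and $|\nabla^j\gamma|\le C_j\sigma^{j/2}$ for $j\ge1$. Let $\mathcal R=\{|x|_\infty\le2R,\ |y|\le\log n\}$. Everywhere $|\Delta|\le C\Theta\rho_l$, and Gaussian tails make $\iint_{\mathcal R^c}|\Delta|$ negligible. So only $\mathcal R$ contributes.

Fix $(x,y)\in\mathcal R$. On $|u|_\infty\le3R$, the ratio $\varphi(y-\gamma(u))/\varphi(y-\gamma(x))$ is $1+o(1)$, and its $j$th derivatives are $O((\sigma^{1/2}\log n)^j)$. Its Taylor polynomial about $x$ of large fixed degree has error $O(n^{-3})$ there. That polynomial has constant term $1$ and other coefficients $O(\sigma^{1/2}\log n)$. Substitute it into $\Delta$, apply (9), and use the bounds on derivatives of $K_\omega$. This yields
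$$|\Delta(x,y)|\le\varphi(y-\gamma(x))\,\{|K_\omega(x)|+e(x)\},\qquad\int_{|x|_\infty\le2R}e^2=o(1).$$

On the same range of $u$, we have $\mu_\theta=\psi+o(1)$. Hence, uniformly on $\mathcal R$,
$$\rho_1\ge(1-o(1))\,\psi\,\varphi(y-\gamma(x))\,(\varphi*p)(x),$$
and the same holds for $\rho_0$ with $1-\psi$. Integrate over $y$ and apply Lemma A.3 to the bounded Lipschitz function $1/(\varphi*p)$. We obtain
$$n\sup_\theta I_\theta\le(1+o(1))\frac{N\int K_\omega^2}{\psi(1-\psi)\bar\nu}.\tag{11}$$

*The bound.* We use the van Trees inequality with the squared-cosine prior (Gill & Levit, 1995). For a smooth family on $[-\theta_0,\theta_0]$, it states that every estimator of $\psi+\theta\dot\psi$ has maximal mean squared error at least
$$\frac{\dot\psi^2}{n\sup_\theta I_\theta+\pi^2/\theta_0^2}.$$
Here $\theta_0^{-2}=N=o(N\int K_\omega^2)$. By (10), (11) and Lemma A.3, the bound is at least $(1-o(1))(1-\epsilon)^{d/2}\mathcal V_n$. Let $\epsilon\downarrow0$. □

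Condition (5) implies $\kappa\ge\kappa_0$, so Theorem 5.2(b) follows.

## A.4 Necessity of the Noise Threshold

The remaining lower bounds modify one *reference law*. Take $v=0$, and let $S=X$ be standard normal on $\mathbb R^d\times\{0\}$. The co-actions equal $a^{-i}$, and $A^i$ is an independent fair choice between $a_0$ and $a'$. Given $X$, the potential outcomes are independent, with $P(Y(a')=1\mid X)=\mu(X)$ and $P(Y(a_0)=y_0\mid X)=r(X)$. Initially $\mu=r=1/2$.

**Proposition A.9.** *For every $\sigma\in(0,1]$ there are $P_\pm\in\mathcal P_n$ with $\psi_+-\psi_-\ge cb_n$ whose observed samples are at total variation distance at most $n^{-3}$.*

*Proof.* Put $t=\Omega/\sigma$ and
$$\mu_\pm(x)=\tfrac12\pm\tfrac14t^{-\alpha}\cos(tx_1),\qquad r(x)=\tfrac12+\tfrac14t^{-\beta}\cos(tx_1).$$
The Hölder norms are bounded. Given $V$, the coordinate $X_1$ is normal with variance $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$. Hence $|\mathbb E[\cos(tX_1)\mid V]|\le e^{-\Omega^2/4}=n^{-4}$. The observed laws differ only in $P(Y=1\mid V,B=1)$, which gives the total variation bound.

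Given $V=0$, this normal law is centered. So $\cos(tX_1)$ has nonnegative mean and second moment at least $1/2$. Equation (2) gives $\psi_+-\psi_-\ge t^{-\alpha-\beta}/16$. □

*Proof of Theorem 5.2(c) and (d).* If (5) fails, then $\psi_+-\psi_-\ge c\sqrt{\mathcal V_n(P_-)}$ along a subsequence. A uniform normal limit would give $P_+(\tilde\psi\le\psi_+)\to1/2$ and $\liminf P_-(\tilde\psi\le\psi_+)>1/2$ along it. This contradicts the total variation bound.

The same two laws give the lower bound $cb_n$ in (d). That term dominates when $\kappa<\kappa_0$. When $\kappa\ge\kappa_0$, Proposition A.8 at the reference law gives the other term. □

## A.5 The Remaining Noise Levels

*Proof of Theorem 5.3.* For $\kappa<\kappa_1$, use Theorem 5.2(d). Let $\kappa\ge\kappa_1$, and put $\bar\sigma=\max(\sigma,n^{-\kappa_1})=n^{-\kappa_1+o(1)}$. We show that the minimax error is, up to factors $n^{o(1)}$,
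$$\bar\sigma^\alpha+\sigma\min\{1,(n\sigma^d)^{-1/2}\}.$$

For the upper bound, fix a small $\varepsilon>0$. Add independent Gaussian noise to copies of the videos to raise their noise level to $\bar\sigma$. At that level, estimate the plane and compute $\hat\mu=\mathbf h^\top\hat\Sigma^{-1}\hat{\mathbf a}$ from degrees below $\alpha$. Lemmas A.2 and A.4 apply to these arrays, since their proofs need only polynomial growth of the effective sample size and inverse noise level.

We have $(n\bar\sigma^d)^{-1/2}\le\bar\sigma^\alpha$. So the argument for (8) gives, with high probability and with $u$ in units of $\sigma$,
$$|\hat\mu(u)-\mu(u)|\le Cn^\varepsilon\bar\sigma^\alpha(1+|u|)^\alpha.$$
Items 1–3 of Lemma A.2 hold at level $\sigma$ in this plane, because the surface passes within $L\sigma$ of $v$. Also $|\mu(u)-\mu(0)|\le C(\sigma+\bar\sigma^\alpha)(1+|u|)$.

If $\kappa\ge1/d$, report $\hat\mu(0)$. Its error is $O(\sigma+n^\varepsilon\bar\sigma^\alpha)$.

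If $\kappa<1/d$, write $\hat\mu=z^\top\mathbf h(u)$ and report $z^\top\hat{\mathbf c}/\hat c_0$, where $\hat{\mathbf c}$ uses the original videos. The population value $z^\top\mathbf c/c_0$ is within $Cn^\varepsilon\bar\sigma^\alpha$ of $\psi$. The sampling error involves only the nonconstant entries of $z$, which are $O(\sigma+n^\varepsilon\bar\sigma^\alpha)$. By Lemma A.4, it is at most $C(\sigma+n^\varepsilon\bar\sigma^\alpha)n^\varepsilon(n\sigma^d)^{-1/2}$. In both cases, clip to $[0,1]$ and let $\varepsilon\downarrow0$.

For the lower bound, consider two pairs built from the reference law.

- Take $\mu=\frac12$ and $\mu=\frac12+\frac14(n\bar\sigma^d)^{-1/2}e^{-|x|^2/2\bar\sigma^2}$. Since $\sigma\le\bar\sigma$, the targets differ by order $(n\bar\sigma^d)^{-1/2}=n^{o(1)}\bar\sigma^\alpha$.
- Take $\mu=\frac12+\frac14\sin x_1$. Multiply the scene density by $1\pm t\operatorname{sign}(x_1)\mathbb I\{|x|\le\sigma\}$, where $t=\frac12\min\{1,(n\sigma^d)^{-1/2}\}$. By symmetry the denominator of (2) is unchanged, and the targets differ by order $t\sigma$.

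All four laws lie in $\mathcal P_n$. Within each pair, the Kullback–Leibler divergence between the $n$-episode samples is bounded, even if the scenes are revealed. Le Cam's two-point lemma bounds the minimax error below by a constant times each gap. □
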